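# Information Theoretic Guarantees for Randomly Weighted Risk Minimization of Arbitrary Convex Losses, with Applications to Constrained Optimization and Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the number of parameters controls how much a convex risk minimizer reveals about its training examples, provided that the examples receive independent exponential weights. For every convex loss on $\mathbb R^d$ and every distribution, the exact minimizer of the weighted risk of $m$ examples has variational information at most $5\sqrt{d/m}$. This order is optimal. The loss need not be bounded, Lipschitz, smooth or strongly convex, and it may encode constraints. Moreover, with probability $1-\delta$, the output minimizes the true risk of some distribution within squared Hellinger distance $(6d+\log(1/\delta))/m$ of the data distribution. Both statements are false for equal weights, already in one and two dimensions respectively. They follow from a single inequality that compares deleting an example with duplicating it. As applications, we extend the feasibility guarantee of scenario optimization to objectives estimated from the same data, and we obtain an information criterion that is valid at every sample size.

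## 1. Introduction

Let $\mathcal H$ be a hypothesis space, $f(h,z)$ a loss, and $S=(z_1,\dots,z_m)$ an i.i.d. sample from a distribution $\mathcal D$ on a domain $\mathcal Z$. Empirical risk minimization (ERM) minimizes $\sum_i f(h,z_i)$ in place of the true risk $F(h)=\mathbb E_{\mathcal D}f(h,z)$.

A hypothesis is often judged by a loss other than the one used to train it. For a measurable $l:\mathcal H\times\mathcal Z\to[0,1]$, write $L(h)$ and $L_S(h)$ for its true and empirical means. A learning rule $\mathcal L$ with output $\mathbf h$ *generalizes uniformly* if $|\mathbb E[L(\mathbf h)-L_S(\mathbf h)]|$ is small for every such $l$. The supremum over $l$ equals the *variational information*
$$
\mathcal J(\mathbf h;\hat{\mathbf z})=\big\|P_{\mathbf h,\hat{\mathbf z}}-P_{\mathbf h}\otimes\mathcal D\big\|_{TV},
$$
where $\hat{\mathbf z}$ is a random training example (Alabdulmohsin, 2015). The *capacity* $C(\mathcal L)$ is the supremum of $\mathcal J$ over $\mathcal D$.

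Alabdulmohsin (2018) studied the capacity of ERM in two settings. For 0-1 losses of finite VC dimension, he showed that a suitable tie-breaking rule makes it vanish. The information needed to learn such classes has since been studied closely (Steinke & Zakynthinou, 2020; Hanneke & Wang, 2026). For smooth, strongly convex losses on $\mathbb R^d$, he derived the asymptotic bound $\mathcal J\lesssim\sqrt{d/2m}$ and proposed it as a penalty for model selection. This bound depends on the problem only through $d$. However, it assumes that the minimizer is exactly Gaussian, and we will see that a central limit theorem cannot replace that assumption.

Other approaches to convex losses rely on a known scale. Differentially private optimization calibrates noise to a bound on the loss or its gradient (Chaudhuri et al., 2011; Bassily et al., 2014). Rounding to a grid requires a modulus of continuity and costs a logarithmic factor. The bounds of Carmon et al. (2023) on the ordinary excess risk of ERM also depend on a Lipschitz constant. Without one, some empirical minimizers overfit already in the plane, although online methods can still learn (Feldman, 2016). In high dimension, all empirical minimizers can fail (Burla & Livni, 2026), and accurate learners can be forced to reveal much of their sample (Attias et al., 2024).

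One classical theorem needs only convexity and dimension. If a *fixed* convex objective is minimized subject to $m$ random convex constraints, the solution violates a fresh constraint with probability $O(d/m)$ (Calafiore & Campi, 2005; Campi & Garatti, 2008). The reason is that deleting a constraint changes the solution for at most $d$ of the constraints. This argument does not apply to a sum of losses, where every example can move the minimizer.

We prove a counterpart of that theorem for sums. The rule we study is
$$
\mathbf h=\arg\min_{h\in\mathcal H}\ \sum_{i=1}^m \mathbf w_i\,f(h,z_i),\qquad \mathbf w_1,\dots,\mathbf w_m\ \text{i.i.d. exponential with mean }1. \tag{1}
$$
This is one draw from the Bayesian, or weighted likelihood, bootstrap (Rubin, 1981; Newton & Raftery, 1994). We call it *weighted ERM*. It has no tuning parameter, and its output is released with infinite precision.

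## 2. Contributions

The main result is Theorem 1, which holds for every fixed sample of convex losses. It compares the law of $\mathbf h$ with the two laws obtained by deleting an example and by duplicating it. Averaged over the examples, the geometric mean of those two laws dominates $1-2d/m$ times the original one.

From it we first derive the capacity bound $5\sqrt{d/m}$, an exponential tail bound for every evaluation loss, and a matching lower bound. This establishes the parameter-counting law proposed by Alabdulmohsin (2018), up to a constant, at every sample size and with no regularity assumption.

Second, we prove that the output is exactly optimal for a distribution close to $\mathcal D$. Slow rates, fast rates and feasibility guarantees follow in a few lines, with no covering numbers and no factor of $\log m$.

Third, we show that the weights cannot be dropped, and that they can be made cheap. Reweighting only a fraction $p$ of the examples gives capacity $O(\sqrt{d/pm})$ and multiplies the asymptotic covariance of ERM by $1+p$.

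To our knowledge, Theorems 1–5 are new. Several ingredients have precedents.

- Hillier & Armstrong (1999) express the density of an estimator as an integral over its fibers.
- For the sample mean, the law of (1) is a simplex spline. Lemma 1 is related to the recurrence of Micchelli (1980), which deletes one knot at a time.
- Average leave-one-out divergences were used by Feldman & Steinke (2018).
- Our comparison with half of the sample resembles the analysis of stable compression by Bousquet et al. (2020).

Soloff et al. (2024) also obtain stability from resampling. They bound the movement in norm of an averaged output, which does not limit the information it reveals.

## 3. Notation

Throughout, $\mathcal H\subseteq\mathbb R^d$ is closed and convex, with $d\ge1$. Each $f(\cdot,z):\mathcal H\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous.

So that (1) is defined, we assume that every positive combination of finitely many losses attains a finite minimum. Ties are broken by least Euclidean norm. The domain $\mathcal Z$ is standard Borel, and the loss and the minimizer are assumed Borel measurable.

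For a fixed sample $S$, let $Q_S$ be the law of $\mathbf h$. We write $S-i$ for the sample with $z_i$ deleted, and $S+i$ for the sample with a second copy of $z_i$. For a nonnegative vector $w$, put $|w|=\sum_iw_i$ and $w^\alpha=\prod_iw_i^{\alpha_i}$.

The affinity of two finite measures is $\rho(P,Q)=\int\sqrt{dP\,dQ}$. For probability measures, the squared Hellinger distance is $H^2=1-\rho$. We use the following standard facts.

- $H$ is a metric, and $\|P-Q\|_{TV}\le\sqrt2\,H(P,Q)$.
- $H^2$ is jointly convex and lower semicontinuous under weak convergence.
- Applying a measurable map to both measures cannot decrease $\rho$.
- The affinity of two joint laws is the integral of the conditional affinities against the geometric mean of the marginals.

We also use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

## 4. Empirical Risk Minimization with Equal Weights

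We first explain why ordinary ERM must be modified. The first example is folklore.

**Proposition 1.** *For $f(h,z)=(h-z)^2$ with $h,z\in[0,1]$, the capacity of ERM is $1$ for every $m$.*

*Proof.* Let $\mathcal D$ be uniform on $\mathcal Z_N=\{(m+1)^{-j}:1\le j\le N\}$. ERM returns the sample mean $\bar z_S$. The digits of $m\bar z_S$ in base $m+1$ are the multiplicities of the points in $S$, so the output determines which points were sampled. A training example is always among them, whereas a fresh example is among them with probability at most $m/N$. Let $N\to\infty$. ∎

This loss is smooth, Lipschitz and strongly convex. Hence asymptotic normality does not imply vanishing capacity, contrary to the comment preceding Theorem 7 of Alabdulmohsin (2018).

In two dimensions, the leak can be turned into overfitting. The next example adapts the planar construction of Feldman (2016). Its minimizer is unique, so no tie-breaking rule helps.

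**Proposition 2.** *For every $m$ and $\epsilon>0$, there are a distribution and a continuous convex loss with values in $[0,1]$, on a compact convex subset of $\mathbb R^2$, such that the empirical minimizer is always unique and always has excess risk at least $1-\epsilon$.*

*Proof.* Keep $\mathcal D$ from Proposition 1. Let $\Delta\le1$ be the least distance between distinct sample means. On $\mathcal H=\{(x,y):0\le x\le1,\ x^2\le y\le1\}$, the functions
$$
g_t(x,y)=y-2tx+t^2=(y-x^2)+(x-t)^2,\qquad t\in[0,1],
$$
are affine and take values in $[0,2]$. For $\eta\in(0,1)$, define
$$
\varphi_z=\max_{S'\in\mathcal Z_N^m:\ z\notin S'}\big(1-g_{\bar z_{S'}}/\Delta^2\big)_+,\qquad f(\cdot,z)=(1-\eta)\varphi_z+\tfrac\eta2\, g_z .
$$
The empirical mean of $g_z$ is $g_{\bar z_S}$ plus a constant, so its unique minimizer is $h_S=(\bar z_S,\bar z_S^2)$. Also, $\varphi_z(h_S)$ equals $0$ if $z\in S$ and $1$ otherwise.

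Thus $h_S$ is the unique empirical minimizer, and $F(h_S)\ge(1-\eta)(1-m/N)$. At the point $(0,1)$ every $\varphi_z$ vanishes, so the risk there is at most $\eta$. Take $\eta$ small and $N$ large. ∎

## 5. Empirical Risk Minimization with Random Weights

### 5.1. The Deletion–Duplication Inequality

**Theorem 1.** *Fix a sample $S$ of size $m>2d$. Each $Q_{S+i}$ has a density $A_i$ with respect to $Q_S$. Let $B_i$ be the density of the absolutely continuous part of $Q_{S-i}$ with respect to $Q_S$. Then, $Q_S$-almost everywhere,*
$$
\frac1m\sum_{i=1}^mA_i=1\qquad\text{and}\qquad \frac1m\sum_{i=1}^m\min\Big\{1,\sqrt{A_iB_i}\Big\}\ \ge\ 1-\frac{2d}m. \tag{2}
$$
*Consequently,*
$$
\frac1m\sum_{i=1}^m\sqrt{B_i}\ \ge\ \Big(1-\frac{2d}m\Big)^{3/2}. \tag{3}
$$

The idea is that optimality of a given $h$ imposes $d$ *linear* equations on the weights. The weights that produce $h$ therefore form a flat slice of the positive orthant. Duplicating example $i$ measures the $i$-th coordinate of the center of mass of this slice. Deleting it measures the mass near the face $w_i=0$. The first lemma relates these two quantities.

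**Lemma 1.** *Let $\Lambda\subset\mathbb R^n$ be an affine subspace of dimension $n-d$ on which no coordinate is constant, and suppose that $K=\Lambda\cap(0,\infty)^n$ is nonempty. Let $\alpha$ be a vector of nonnegative integers with $|\alpha|\le d$, and let $W$ have density proportional to $w^\alpha e^{-|w|}$ on $K$. Define*
$$
a_i=\mathbb EW_i,\qquad b_i=\lim_{s\downarrow0}\frac{\mathbb P(W_i\le s)}s,\qquad c_i=e\lim_{s\downarrow0}\frac{\mathbb P(1<W_i\le1+s)}s,
$$
*and $\delta_i=1-a_ib_i$. Then*
$$
0\le\delta_i\le1,\qquad \sum_{i=1}^n\delta_i\le2d,\qquad c_i\ge e\,b_i\,(e^{-b_i}-\delta_i). \tag{4}
$$

*Proof.* By Prékopa's theorem, $W_i$ has density $t^{\alpha_i}\phi_i(t)$ on $(0,\infty)$, where $\phi_i$ is log-concave and integrable. This density is itself log-concave, so the limits exist and are finite.

*Step 1: the first and third claims.* The survival function $G(t)=\mathbb P(W_i>t)$ is log-concave, and $-\log G$ has right derivative $b_i$ at zero. Hence
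$$
G(s+t)\le G(s)e^{-b_it}\qquad\text{for all } s,t\ge0.
$$
Both claims are trivial if $b_i=0$, so suppose that $b_i>0$. Integrating with $s=0$ gives $a_ib_i\le1$. Using $s=1$ as well gives
$$
c_i\ge e\,b_iG(1),\qquad a_i=\int_0^\infty G\le\frac{1-e^{-b_i}+G(1)}{b_i}.
$$
The second inequality says that $G(1)\ge e^{-b_i}-\delta_i$, which proves the third claim.

*Step 2: a moment inequality.* This step is classical (Karlin et al., 1961). Suppose that $k=\alpha_i\ge1$, and put $\mu_j=\int t^j\phi_i(t)\,dt/j!$. The function
$$
\Phi(s)=\frac1{(k+1)!}\int(t-s)_+^{k+1}\phi_i(t)\,dt
$$
is log-concave and twice continuously differentiable. The inequality $\Phi(0)\Phi''(0)\le\Phi'(0)^2$ reads $\mu_{k+1}\mu_{k-1}\le\mu_k^2$. Since $a_i=(k+1)\mu_{k+1}/\mu_k$ and $\mathbb E[1/W_i]=\mu_{k-1}/(k\mu_k)$, we obtain
$$
\alpha_i\big(a_i\,\mathbb E[1/W_i]-1\big)\le1. \tag{5}
$$

*Step 3: the second claim.* The mean $a=(a_1,\dots,a_n)$ lies in $K$. Shrinking $K$ toward it gives
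$$
K_s=(1-s)K+sa=\{w\in\Lambda:\ w_i>sa_i\text{ for all }i\}.
$$
By a change of variables,
$$
\mathbb P(W\in K_s)=(1-s)^{n-d}\ \mathbb E\Big[e^{s(|W|-|a|)}\prod_i\big(1-s+sa_i/W_i\big)^{\alpha_i}\Big].
$$
We may differentiate under the expectation at $s=0$, because the factor $w^\alpha$ in the density cancels all negative powers. By (5), the derivative is
$$
-(n-d)+\sum_{i:\,\alpha_i\ge1}\alpha_i\big(a_i\mathbb E[1/W_i]-1\big)\ \le\ -(n-2d).
$$
On the other hand, the union bound gives
$$
1-\mathbb P(W\in K_s)\le\sum_i\mathbb P(W_i\le sa_i)=s\sum_ia_ib_i+o(s).
$$
Therefore $\sum_ia_ib_i\ge n-2d$. ∎

For later use, we allow one term whose weight is not random. Given convex functions $f_0,f_1,\dots,f_n$ with $n>d$, let $h(w)$ minimize $f_0+\sum_{i\ge1}w_if_i$. Let $Q$ be the law of $\mathbf h=h(\mathbf w)$ under exponential weights. Define three more laws by changing only $\mathbf w_i$:

- $Q_i^+$ replaces it by a sum of two independent exponentials;
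- $Q_i^0$ replaces it by $0$;
- $Q_i^1$ replaces it by $1$.

Call the system *regular* if all its functions are finite and smooth on $\mathbb R^d$, the functions $f_1,\dots,f_n$ are strongly convex, and almost surely any $d$ of the vectors $\nabla f_1(\mathbf h),\dots,\nabla f_n(\mathbf h)$ are linearly independent.

**Lemma 2.** *For a regular system, there are nonnegative random variables $a_i,b_i,c_i$, defined jointly with $\mathbf h$, that satisfy (4) almost surely with $\delta_i=1-a_ib_i$. For every bounded continuous $\chi\ge0$, they satisfy*
$$
\mathbb E[a_i\chi(\mathbf h)]=\int\chi\,dQ_i^+,\qquad \mathbb E[b_i\chi(\mathbf h)]\le\int\chi\,dQ_i^0,\qquad \mathbb E[c_i\chi(\mathbf h)]\le\int\chi\,dQ_i^1. \tag{6}
$$

*Proof.* Let $\Gamma(h)$ be the $d\times n$ matrix with columns $\nabla f_i(h)$. By convexity, stationarity is sufficient for optimality. Hence the positive weights with $h(w)=h$ form the entire slice
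$$
K(h)=\{w\in(0,\infty)^n:\ \Gamma(h)w=-\nabla f_0(h)\}.
$$
By regularity, we may restrict attention to the open set of $h$ at which any $d$ columns of $\Gamma(h)$ are independent. There, a nonempty slice has dimension $n-d$, and no coordinate is constant on it.

Put $M_w(h)=\nabla^2f_0(h)+\sum_iw_i\nabla^2f_i(h)$. By the implicit function theorem, the derivative of $h(w)$ is $-M_w^{-1}\Gamma$. Its Jacobian is therefore $\sqrt{\det\Gamma\Gamma^\top}/\det M_w$. The numerator is constant on $K(h)$. By the coarea formula, the conditional density of $\mathbf w$ given $\mathbf h=h$ is proportional to
$$
e^{-|w|}\det M_w(h)\qquad\text{on }K(h).
$$

Write each Hessian as a sum of positive semidefinite matrices of rank one. The Cauchy–Binet formula then gives
$$
\det M_w(h)=\sum_{|\alpha|\le d}\pi_\alpha(h)\,w^\alpha\qquad\text{with all }\pi_\alpha(h)\ge0.
$$
Given $\mathbf w$, draw an auxiliary index $\boldsymbol\alpha$ with probability proportional to $\pi_\alpha(\mathbf h)\mathbf w^\alpha$. Conditionally on $(\mathbf h,\boldsymbol\alpha)$, the weights have exactly the law in Lemma 1. Let $a_i,b_i,c_i$ be the quantities of that lemma for this conditional law.

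Now $\mathbb E[a_i\chi(\mathbf h)]=\mathbb E[\mathbf w_i\chi(\mathbf h)]$. Since $te^{-t}$ is the density of a sum of two exponentials, this equals $\int\chi\,dQ_i^+$. By Fatou's lemma,
$$
\mathbb E[b_i\chi(\mathbf h)]\le\liminf_{s\downarrow0}\frac1s\,\mathbb E\big[\chi(\mathbf h)\,\mathbb I\{\mathbf w_i\le s\}\big]=\int\chi\,dQ_i^0.
$$
The last equality holds because $h(w)$ is continuous up to $w_i=0$, the remaining sum being strongly convex. The same argument on $(1,1+s]$, where the exponential density tends to $1/e$, gives the bound for $c_i$. ∎

The next lemma removes regularity.

**Lemma 3.** *Let $f_1,\dots,f_n$, with $n>d$, be losses as in Section 3. Let $f_0$ be a finite, possibly empty, sum of such losses. Then the family of laws $(Q,Q_i^+,Q_i^0,Q_i^1)_{i\le n}$ is a weak limit of the corresponding families of regular systems.*

*Proof.* Extend the losses by $+\infty$ outside $\mathcal H$. We make three successive approximations. In each, the minimizer converges for every nonzero $w\ge0$, which implies weak convergence of all the laws.

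First, add $\gamma\|h\|^2$ to each of $f_1,\dots,f_n$. The new minimizer has norm at most $\|h(w)\|$, and its original objective tends to the minimum as $\gamma\downarrow0$. By lower semicontinuity, it converges to the minimizer of least norm, which is $h(w)$.

Second, fix $\gamma$ and keep the quadratic terms. Write each original function as a countable supremum $f_i=\sup_j\ell_{ij}$ of affine functions. Replace it by the smooth convex function
$$
f_{i,k}=\frac1k\log\Big(\frac1k\sum_{j\le k}e^{k\ell_{ij}}\Big),\qquad\text{for which}\qquad \max_{j\le k}\ell_{ij}-\frac{\log k}k\le f_{i,k}\le f_i .
$$
These bounds and the quadratic terms keep the minimizers bounded as $k\to\infty$. They also show that every limit point minimizes the objective of the first step. That minimizer is unique, so the sequence converges.

Third, denote the resulting smooth functions by $f_i$ again, and add $\langle\beta_i,h\rangle$ to $f_i$ for $i\ge1$. For fixed $w>0$, let $h$ be the new minimizer and put $g_i=\nabla f_i(h)+\beta_i$. The map
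$$
(\beta_1,\dots,\beta_n)\mapsto(h,g_1,\dots,g_{n-1})
$$
is a diffeomorphism of $\mathbb R^{dn}$. Indeed, stationarity determines $g_n$, and then $\beta_i=g_i-\nabla f_i(h)$.

Hence, for almost every $\beta$, any $d$ of $g_1,\dots,g_{n-1}$ are independent. The same holds with any other index omitted. By Fubini's theorem, almost every $\beta$ gives a regular system. Let $\beta\to0$ along such values. ∎

*Proof of Theorem 1.* Take $f_0=0$ and $f_i=f(\cdot,z_i)$, so that $Q=Q_S$, $Q_i^+=Q_{S+i}$ and $Q_i^0=Q_{S-i}$. For a Borel set $E$,
$$
Q_{S+i}(E)=\mathbb E\big[\mathbf w_i\,\mathbb I\{\mathbf h\in E\}\big]=m\,\mathbb E\Big[\frac{\mathbf w_i}{|\mathbf w|}\,\mathbb I\{\mathbf h\in E\}\Big]. \tag{7}
$$
The second equality holds because $\mathbf h$ depends only on $\mathbf w/|\mathbf w|$, which is independent of $|\mathbf w|$. Summing over $i$ proves absolute continuity and the identity in (2).

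Fix constants $\lambda_i\in[0,1]$ and $u_i>0$. In a regular system $a_ib_i\le1$, and so
$$
\lambda_i+\frac{1-\lambda_i}2\Big(u_ia_i+\frac{b_i}{u_i}\Big)\ \ge\ \min\big\{1,\sqrt{a_ib_i}\big\}\ \ge\ a_ib_i.
$$
By (4) and (6), we obtain an inequality between measures:
$$
\sum_{i=1}^m\Big[\lambda_iQ+\frac{1-\lambda_i}2\Big(u_iQ_i^++\frac{Q_i^0}{u_i}\Big)\Big]\ \ge\ (m-2d)\,Q .
$$
Such an inequality survives weak limits. By Lemma 3, it holds for our losses.

Take densities with respect to $Q$. The resulting inequality holds almost everywhere, simultaneously for all rational $\lambda_i$ and $u_i$. Taking the infimum over these constants gives the inequality in (2).

Finally, $\min\{1,\sqrt x\}\le x^{1/3}$. Hölder's inequality now gives
$$
1-\frac{2d}m\le\frac1m\sum_i(A_iB_i)^{1/3}\le\Big(\frac1m\sum_iA_i\Big)^{1/3}\Big(\frac1m\sum_i\sqrt{B_i}\Big)^{2/3},
$$
which proves (3). ∎

### 5.2. Uniform Generalization Bounds

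**Theorem 2.** *For every sample of size $m\ge2$, weighted ERM satisfies*
$$
\frac1m\sum_{i=1}^mH^2(Q_S,Q_{S-i})\le\frac{3d}m.
$$
*Its capacity satisfies $C(\mathcal L)\le5\sqrt{d/m}$.*

*Proof.* The first claim is trivial if $m\le2d$. Otherwise, integrate (3) against $Q_S$ and use $(1-x)^{3/2}\ge1-3x/2$.

Put $\beta=3d/m$, and let $P_j$ be the law of the output on $j$ i.i.d. examples. By symmetry, $(\mathbf h,\hat{\mathbf z})$ has the law of $(\mathbf h,z_1)$. Drawing the hypothesis from $Q_{S-1}$ instead of $Q_S$ turns this law into $P_{m-1}\otimes\mathcal D$.

By convexity, the two joint laws have squared Hellinger distance at most $\beta$. Their total variation distance is thus at most $\sqrt{2\beta}$, and the same holds for their marginals $P_m$ and $P_{m-1}$. The triangle inequality gives
$$
\mathcal J(\mathbf h;\hat{\mathbf z})\le\sqrt{8\beta}, \tag{8}
$$
and $\sqrt{24}<5$. ∎

**Remark 1.** Differential privacy cannot give a guarantee of this generality. For $f(h,z)=|h-z|$ on $\mathbb R$, the output of (1) always lies between the smallest and largest observations. No private algorithm can reliably find such a point on an infinite domain (Bun et al., 2015).

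Because Theorem 1 holds pointwise in $h$, it can be iterated. Suppose that $m\ge8d$, and set $m_0=\lfloor m/2\rfloor$, $t=m-m_0\ge m/2$ and $\theta_j=1-2d/j$. We have $1-x\ge4^{-x}$ on $[0,1/2]$ and $\sum_{j=m_0+1}^m1/j\le1$. Therefore
$$
\prod_{j=m_0+1}^m\theta_j\ \ge\ 16^{-d}\ \ge\ e^{-3d}. \tag{9}
$$

**Theorem 3.** *For every distribution and every measurable $l:\mathcal H\times\mathcal Z\to[0,1]$, with probability at least $1-\delta$ over the sample and the weights,*
$$
|L(\mathbf h)-L_S(\mathbf h)|\le\sqrt{\frac{18d+2\log(2/\delta)}m}.
$$

*Proof.* The claim is trivial if $m<8d$. Let $v(h,z)>0$ satisfy $\mathbb E_{\mathcal D}[1/v(h,z)]=1$ for every $h$.

For a sample $S$ of size $j\ge m_0$, let $e_j(S,h)$ be the average of $\prod_{i\in T}v(h,z_i)$ over all index sets $T$ of size $j-m_0$. Then $e_{m_0}=1$, and for $j>m_0$,
$$
e_j(S,h)=\frac1j\sum_{i=1}^jx_i,\qquad x_i=v(h,z_i)\,e_{j-1}(S-i,h).
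$$
By the Cauchy–Schwarz inequality and (3),
$$
\frac1j\sum_i\frac{B_i}{x_i}\ \ge\ \frac{\theta_j^3}{e_j(S,h)}.
$$
Integrate against $Q_S$, use $B_i\,dQ_S\le dQ_{S-i}$, and average over $S\sim\mathcal D^j$. When $h$ is drawn from $Q_{S-i}$, the example $z_i$ is independent of $(S-i,h)$, so the factor $1/v(h,z_i)$ averages to one. Hence
$$
\theta_j^3\,\mathbb E[1/e_j]\le\mathbb E[1/e_{j-1}],
$$
where each expectation refers to weighted ERM at the indicated sample size.

Maclaurin's inequality gives $e_m\le\big(\frac1m\sum_iv(h,z_i)\big)^t$. Together with (9), this yields
$$
\mathbb E\Big[\Big(\frac1m\sum_iv(\mathbf h,z_i)\Big)^{-t}\Big]\le e^{9d}.
$$

Choose $v=\kappa(h)\,e^{\lambda(l(h,z)-L(h))}$, where $\kappa(h)=\mathbb E_{\mathcal D}e^{-\lambda(l(h,z)-L(h))}$. Apply Hoeffding's lemma once under $\mathcal D$ and once under the empirical distribution. It gives
$$
\frac1m\sum_iv(h,z_i)\le\exp\Big(\lambda\big(L_S(h)-L(h)\big)+\frac{\lambda^2}4\Big).
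$$
Markov's inequality with $\lambda=\pm2\epsilon$ now shows that $\mathbb P(|L-L_S|\ge\epsilon)\le2e^{9d-m\epsilon^2/2}$. ∎

The order of the capacity bound cannot be improved by any comparably accurate rule. The proof is a standard fingerprinting computation (Dwork et al., 2015).

**Proposition 3.** *Let $\mathcal H=[0,1]^d$, $\mathcal Z=\{1,\dots,d\}\times\{0,1\}$ and $f(h,(j,y))=|h_j-y|$. If a rule has expected excess risk at most $\epsilon\in(0,1/16]$ under every distribution, then $C(\mathcal L)\ge d/(128\,\epsilon m)$.*

*Proof.* Put $r=4\epsilon$ and draw $\mu$ uniformly from $[-r,r]^d$. Let $j$ be uniform, and let $y$ be Bernoulli with mean $1/2+\mu_j$. The average excess risk is
$$
\frac r2-\frac2d\sum_j\mathbb E[\mu_j\mathbf h_j].
$$
Let $s_j(z)$ be the derivative in $\mu_j$ of the log-probability of $z$. It has mean zero, is at most $4$ in absolute value, and vanishes unless $z$ has index $j$. Integration by parts in $\mu_j$ gives
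$$
\sum_j\mathbb E[\mu_j\mathbf h_j]=m\,\mathbb E\sum_j\frac{r^2-\mu_j^2}2\,\mathbf h_j\,s_j(\hat{\mathbf z}).
$$
For fixed $\mu$, the last sum lies in $[-2r^2,2r^2]$. It has mean zero if $\hat{\mathbf z}$ is replaced by a fresh example, so its expectation is at most $4r^2C(\mathcal L)$. Thus $\epsilon\ge2\epsilon-128\epsilon^2mC(\mathcal L)/d$. ∎

In particular, excess risk $O(\sqrt{d/m})$ forces capacity $\Omega(\sqrt{d/m})$ once $m/d$ is large.

### 5.3. The Excess Risk

Say that $h$ is *optimal for* a distribution $\mathcal D'$ if $f(h,z)<\infty$ for $\mathcal D'$-almost every $z$ and, for every $h'\in\mathcal H$,
$$
\mathbb E_{\mathcal D'}\big(f(h,z)-f(h',z)\big)_+\ \le\ \mathbb E_{\mathcal D'}\big(f(h',z)-f(h,z)\big)_+ . \tag{10}
$$
For integrable losses, this says that $h$ minimizes the true risk under $\mathcal D'$. The form (10) avoids any integrability assumption.

**Theorem 4.** *Let $m\ge8d$. With probability at least $1-\delta$, the output of weighted ERM is optimal for some distribution $\mathcal D'$ with*
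$$
H^2(\mathcal D,\mathcal D')\ \le\ \varepsilon:=\frac{6d+\log(1/\delta)}m .
$$

*Proof.* The output is optimal for its own weighted empirical distribution, so we may assume that $\varepsilon<1$.

For $m_0<j\le m$, run (1) on $S\sim\mathcal D^j$, and let $P_j$ be the law of the output, as before. Draw an index $I$ with probabilities $\mathbf w_i/|\mathbf w|$. Let $\mathcal D_{j,h}$ be the conditional law of $z_I$ given $\mathbf h=h$.

For $h$ in a Borel set $G_j$ of full $P_j$-measure, the conditional law of $(S,\mathbf w)$ is carried by pairs whose minimizer is $h$. Then $\mathcal D_{j,h}$ is a mixture of weighted empirical distributions for which $h$ is optimal. Optimality is preserved under mixtures, so $h$ is optimal for $\mathcal D_{j,h}$.

Let $E$ be the Borel set of those $h$ for which no $j$ satisfies both $h\in G_j$ and $\rho(\mathcal D,\mathcal D_{j,h})\ge1-\varepsilon$. It suffices to prove that $P_m(E)\le\delta$.

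Fix $j$ and consider two laws of $(S,h)$, both with $S\sim\mathcal D^j$. In the first, $h$ is drawn from $Q_{S-1}$. In the second, it is drawn from $Q_{S+1}$. Restrict both to $\{h\in E\}$. By symmetry and (2), their affinity is
$$
\mathbb E_S\int_E\frac1j\sum_i\sqrt{A_iB_i}\,dQ_S\ \ge\ \theta_jP_j(E).
$$

Now keep only the pair $(h,z_1)$. Under the first law, it is distributed as $P_{j-1}\otimes\mathcal D$. Under the second, by (7), it is distributed as $(\mathbf h,z_I)$. The affinity cannot decrease, so
$$
\theta_jP_j(E)\ \le\ \int_E\rho(\mathcal D,\mathcal D_{j,h})\sqrt{dP_{j-1}\,dP_j}\ \le\ (1-\varepsilon)\sqrt{P_{j-1}(E)\,P_j(E)}.
$$
Hence $P_j(E)\le\theta_j^{-2}(1-\varepsilon)^2P_{j-1}(E)$. Iterating and using (9) gives $P_m(E)\le e^{6d-m\varepsilon}=\delta$. ∎

Risk bounds now reduce to a deterministic comparison of two distributions.

**Corollary 1.** *Suppose that $m\ge8d$, that $f$ takes values in $[0,1]$, and that $h^\star$ minimizes $F$. Put $V(h)=\mathbb E_{\mathcal D}(f(h,z)-f(h^\star,z))^2\le1$. With probability at least $1-\delta$,*
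$$
F(\mathbf h)-F(h^\star)\le\sqrt{8\varepsilon V(\mathbf h)}+2\varepsilon .
$$
*If the Bernstein condition $V(h)\le b\,(F(h)-F(h^\star))$ holds for all $h$, the excess risk is at most $(8b+4)\varepsilon$ on the same event.*

*Proof.* Let $q,q'$ be densities of $\mathcal D,\mathcal D'$ with respect to a common measure, and put $g=f(\mathbf h,\cdot)-f(h^\star,\cdot)$. Optimality gives $\int gq'\le0$. Also,
$$
|q-q'|\le2\sqrt q\,\big|\sqrt q-\sqrt{q'}\big|+\big(\sqrt q-\sqrt{q'}\big)^2,\qquad \int\big(\sqrt q-\sqrt{q'}\big)^2\le2\varepsilon.
$$
The Cauchy–Schwarz inequality gives $\int gq\le\int|g||q-q'|\le\sqrt{8\varepsilon V}+2\varepsilon$. For the second claim, use $\sqrt{8\varepsilon bx}\le x/2+4b\varepsilon$. ∎

On the problem of Proposition 2, weighted ERM therefore has excess risk $O(m^{-1/2})$, while ordinary ERM has excess risk close to one.

### 5.4. Reweighting a Fraction of the Sample

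Exponential weights double the asymptotic covariance of ERM. This cost can be made as small as desired.

**Theorem 5.** *Let $0<p\le1$ and $m\ge2$. Give each example, independently, an exponential weight with probability $p$ and weight $1$ otherwise. The resulting rule satisfies*
$$
C(\mathcal L)\le30\sqrt{\frac d{pm}}.
$$

*Proof.* First consider a regular system, and put $\bar\delta_i=\mathbb E\delta_i$. By (6), $\mathbb Ea_i=1$ and $\mathbb Eb_i\le1$. Hölder's inequality gives
$$
1-\bar\delta_i\le\mathbb E(a_ib_i)^{1/3}\le\big(\mathbb E\sqrt{b_i}\big)^{2/3}.
$$
By (6) and Jensen's inequality, it follows that
$$
H^2(Q,Q_i^0)\le1-\mathbb E\sqrt{b_i}\le\tfrac32\bar\delta_i,\qquad \mathbb E\big(1-\sqrt{b_i}\big)^2\le3\bar\delta_i .
$$

We claim that
$$
1-\sqrt{c_i}\le9\big(1-\sqrt{b_i}\big)^2+11\delta_i .
$$
This is trivial if $b_i>4$. Otherwise, (4) and $e^{1-b}\ge2-b$ give $1-c_i\le(1-b_i)^2+4e\delta_i$. The claim follows because $(1+\sqrt{b_i})^2\le9$ and $1-\sqrt{c_i}\le(1-c_i)_+$.

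Hence $H^2(Q,Q_i^1)\le1-\mathbb E\sqrt{c_i}\le38\bar\delta_i$. The triangle inequality gives $H^2(Q_i^1,Q_i^0)\le55\bar\delta_i$, and so
$$
\sum_{i=1}^n\max\big\{H^2(Q,Q_i^0),\,H^2(Q_i^1,Q_i^0)\big\}\le110\,d. \tag{11}
$$
By Lemma 3 and lower semicontinuity, (11) holds without regularity. It is trivial if $n\le d$.

Now fix $S$ and let $R$ be the random set of reweighted indices. Take $f_0=\sum_{i\notin R}f(\cdot,z_i)$, and let $X_i(R)$ be the term of (11) for $i\in R$.

Condition on $R\setminus\{i\}$ and use the convexity of $H^2$. This shows that deleting $z_i$ changes the output law by at most $\mathbb E[X_i(R)\mid i\in R]$ in squared Hellinger distance. The sum of these quantities over $i$ is
$$
\frac1p\,\mathbb E\sum_{i\in R}X_i(R)\le\frac{110\,d}p.
$$
The argument for (8), with $\beta=110d/(pm)$, completes the proof. ∎

**Remark 2.** Suppose that $F$ has an interior minimizer, at which it is twice differentiable with a positive definite Hessian, and that the subgradients are square integrable nearby. Then ERM is asymptotically normal with the usual sandwich covariance $\Sigma/m$ (Niemiro, 1992). The loss $\mathbf wf(h,z)$ satisfies the same conditions, with $\mathbb E\mathbf w=1$ and $\mathbb E\mathbf w^2=1+p$. The rule of Theorem 5 therefore has asymptotic covariance $(1+p)\Sigma/m$.

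## 6. Applications

### 6.1. Stochastic Convex Optimization with Sampled Constraints

Suppose that each observation supplies both a finite convex cost $g(\cdot,z)$ and a closed convex constraint set $C_z$. The classical scenario theorem does not cover this situation, because the objective and the constraints come from the same data.

**Corollary 2.** *Let $m\ge8d$, and let $\mathbf h$ minimize $\sum_i\mathbf w_ig(h,z_i)$ subject to $h\in\bigcap_iC_{z_i}$, under the assumptions of Section 3. With probability at least $1-\delta$,*
$$
\mathcal D\{z:\mathbf h\notin C_z\}\le\frac{12d+2\log(1/\delta)}m .
$$

*Proof.* Apply Theorem 4 to the loss that equals $g$ on $C_z$ and $+\infty$ elsewhere. The set $U=\{z:\mathbf h\notin C_z\}$ has $\mathcal D'$-measure zero. Hence $1-\varepsilon\le\rho(\mathcal D,\mathcal D')\le\sqrt{1-\mathcal D(U)}$, which gives $\mathcal D(U)\le2\varepsilon$. ∎

This is the order known for a fixed objective (Campi & Garatti, 2008). With equal weights the statement is false. In Proposition 2, take the cost $g_z$ and the constraint $C_z=\{\varphi_z=0\}$. The unique solution then violates every constraint that was not sampled.

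### 6.2. Information Criterion for Model Selection

Consider $K$ convex models of dimensions $d_1,\dots,d_K$, each with its own training loss. Fit them on the same sample by (1), obtaining $\mathbf h_1,\dots,\mathbf h_K$. For an evaluation loss with values in $[0,1]$, select the index $\hat k$ that minimizes
$$
L_S(\mathbf h_k)+\operatorname{pen}(k),\qquad \operatorname{pen}(k)=\sqrt{\frac{18d_k+2\log(2K/\delta)}m}.
$$

**Corollary 3.** *With probability at least $1-\delta$,*
$$
L(\mathbf h_{\hat k})\le\min_k\big\{L(\mathbf h_k)+2\operatorname{pen}(k)\big\}.
$$

*Proof.* By Theorem 3 and a union bound, $|L(\mathbf h_k)-L_S(\mathbf h_k)|\le\operatorname{pen}(k)$ for all $k$. On this event, for every $k$,
$$
L(\mathbf h_{\hat k})\le L_S(\mathbf h_{\hat k})+\operatorname{pen}(\hat k)\le L_S(\mathbf h_k)+\operatorname{pen}(k)\le L(\mathbf h_k)+2\operatorname{pen}(k).\qquad∎
$$

Up to its constant and the confidence term, this is the uniform information criterion of Alabdulmohsin (2018), now with a finite-sample guarantee. The evaluation loss need not be convex or continuous, and it may have infinite VC dimension.

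## 7. Conclusion

For ordinary ERM with a convex loss, the number of parameters controls neither the information revealed nor, in the absence of a Lipschitz bound, the excess risk. Exponential weights restore both guarantees at the optimal order. The proof uses convexity in two ways: the weights that produce a given hypothesis form a flat slice, and the Jacobian on that slice is a polynomial of degree at most $d$ with nonnegative coefficients.

We have not optimized the constants. It remains open whether a similar inequality holds for saddle points and monotone estimating equations, where the slices are still flat but the coefficients can be negative.
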